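# The Oracle Complexity of Combinatorial Bandits with Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic combinatorial semi-bandits with adversarial corruptions, where the feasible super-arms are accessed through an optimization oracle. The algorithm of Xu and Li (2021) makes $O(K\log T)$ oracle calls, because every epoch recomputes $K$ explorative super-arms and one exploitative super-arm. We show that the explorative ones can be recomputed far less often. Our algorithm has regret $O(C)+\tilde O(\sqrt{dKT})$ and makes $O(K\log\log T+\log(1+C))$ calls in expectation. Here $K$ is the number of arms, $d$ bounds the size of a super-arm, and $C$ is the unknown amount of corruption. The same guarantee holds for approximation regret with an approximation oracle.

For exact oracles we prove matching worst-case lower bounds. If the regret must be linear in $C$ and otherwise optimal up to polylogarithmic factors, the oracle complexity is $\Theta(\log T+K\log\log T)$ for gap-free regret and $\Theta(\log T+K\log T/\log\log T)$ for gap-dependent regret. Both are cases of a tight trade-off between oracle calls, the coefficient of $C$, and the stochastic regret.

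## 1 Introduction

In the combinatorial multi-armed bandit problem (CMAB), a player repeatedly chooses a super-arm from a family $\mathcal M$ of subsets of $K$ arms. It observes the reward of each chosen arm and collects their sum. When super-arms have at most $d$ arms, the optimal regret is $\tilde\Theta(\sqrt{dKT})$ in the worst case and $\Theta(dK\log T/\Delta_{\min})$ in terms of the smallest gap (Kveton et al., 2015). Since $\mathcal M$ is usually exponentially large, algorithms access it through an exact or approximate solver, called an oracle. The number of oracle calls is a basic measure of their cost.

Lykouris et al. (2018) introduced an adversary who alters the observed rewards by an unknown total amount $C$. Xu and Li (2021) gave an oracle-efficient algorithm, CBARBAR, for CMAB with such corruptions (CMAB-AC). It has regret $O(C+d^2K\log^2T/\Delta_{\min})$ and makes $O(K\log T)$ calls. With an approximation oracle and no corruption (CMAB-APX), they obtain approximation regret $\tilde O(d\sqrt{KT})$ with the same number of calls.

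Without corruption, Kim et al. (2025) later reduced the number of calls to $O(K\log\log T)$ by letting the intervals between calls grow very quickly. This seems incompatible with robustness. An estimate formed at time $a$ can be biased by $C/a$, and acting on it until time $\rho a$ costs $\rho C$. Indeed, Xu and Li attribute their $O(C)$ term to the bounded growth of their epochs.

However, CBARBAR uses the oracle for two purposes. Each epoch computes one *exploitative* super-arm, the current best, and $K$ *explorative* super-arms, one through each arm. We ask: **must the two kinds be recomputed equally often, and how many oracle calls does robustness require?**

### 1.1 Our Contributions

Our algorithm, TwoClock, recomputes the two kinds of super-arms on separate schedules. It needs neither $C$ nor the approximation ratio $\alpha$. Definitions are in Section 2.

**Theorem 1.1.** *For CMAB-AC with an $\alpha$-approximation oracle, $0<\alpha\le1$, TwoClock has expected $\alpha$-regret*
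$$O\Big(C+\sqrt{dKT\log(2d)\log(KT)}\Big).$$
*It makes $O(K\log\log T+\log(1+C))$ oracle calls in expectation, and $O(K\log\log T+\log T)$ calls on every run.*

Thus corruption enters both the regret and the oracle complexity additively. When $C=0$, we match the number of calls of Kim et al. (2025), and their regret up to logarithmic factors. Compared with the CMAB-APX result of Xu and Li, we tolerate corruption, make fewer calls, and save a factor $\sqrt{d/\log(2d)}$ in regret.

A different schedule gives a gap-dependent bound. The optimal super-arm need not be unique.

**Theorem 1.2.** *For CMAB-AC with an exact oracle and any power of two $\rho\in[2,T]$, TwoClock has expected regret*
$$O\Big(C+\rho^5\,\frac{dK}{\Delta_{\min}}\log(2d)\log(KT)\log T\Big)$$
*and makes $O(K\log T/\log\rho+\log(1+C))$ oracle calls in expectation.*

With $\rho=2$, this replaces the factor $d^2$ of CBARBAR by $d\log(2d)$. With $\rho\approx\log T$, it divides the $K\log T$ calls by $\log\log T$ while keeping the regret polylogarithmic.

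Our main result determines the oracle complexity. Fix $K$, $T$, a price of corruption $\kappa$ and an overhead $B$, and consider the guarantees
$$\mathbb E[Reg]\le\kappa C+B\sqrt{dKT},\tag{1}$$
$$\mathbb E[Reg]\le\kappa C+B\,dK/\Delta_{\min}.\tag{2}$$
Let $Q_{\rm free}$ be the smallest worst-case expected number of calls of an algorithm that satisfies (1) for every $d$, family, reward distribution, adversary and exact oracle. Define $Q_{\rm gap}$ in the same way from (2).

**Theorem 1.3.** *There is an absolute constant $c_0$ such that, whenever $c_0\log\log T\le K\le\sqrt T$, $(\log T)^{c_0}\le B\le T^{1/c_0}$ and $c_0\le\kappa\le B$,*
$$Q_{\rm free}=\Theta\Big(\frac{\log T}{\log\kappa}+K\log\frac{\log T}{\log B}\Big),\qquad Q_{\rm gap}=\Theta\Big(\frac{\log T}{\log\kappa}+K\,\frac{\log T}{\log B}\Big).$$
*The second term of $Q_{\rm free}$ is necessary even if (1) is required only when $C=0$.*

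The price of corruption affects only the term that is not multiplied by $K$. For constant $\kappa$ and polylogarithmic $B$, there are three consequences.

- Near-optimal gap-free regret takes $\Theta(K\log\log T)$ calls without corruption. In particular, the query complexity of Kim et al. (2025) is optimal.
- With corruption it takes $\Theta(K\log\log T+\log T)$ calls. Robustness therefore costs only a constant factor once $K\ge\log T/\log\log T$.
- Polylogarithmic gap-dependent regret with corruption takes $\Theta(\log T+K\log T/\log\log T)$ calls. For this goal, the oracle complexity of CBARBAR is optimal up to a factor $\log\log T$.

### 1.2 Related Work

Gupta et al. (2019) introduced BARBAR, which randomizes within epochs and discards older observations. Xu and Li (2021) added a separate exploitative super-arm, and we keep both ideas. Hu and Chen (2025) use epochs of fixed length and treat $d$-sets and batched bandits, including a lower bound for static batch grids under corruption. Regularization methods also tolerate corruption, with sharper logarithmic factors, but solve a convex program in every round (Zimmert et al., 2019; Ito, 2021).

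Oracle complexity has been studied for online linear optimization with approximation oracles (Kakade et al., 2009; Hazan et al., 2018) and for linear bandits (Ito et al., 2019). The closest work without corruption is Kim et al. (2025). For uncorrupted matroid semi-bandits with an independence oracle, Nguyen and Dam (2026) prove query bounds that do not depend on the horizon.

Grids with $O(\log\log T)$ points come from bandits with few switches or batches (Cesa-Bianchi et al., 2013; Perchet et al., 2016). Simchi-Levi and Xu (2019) show that near-optimal regret for ordinary bandits takes $\Theta(K\log\log T)$ switches. Such lower bounds do not apply to oracle calls, since switching between stored super-arms needs no call. Our exploration distribution is built by adding violated constraints one at a time, following Agarwal et al. (2014).

## 2 Preliminary

Let $\mathcal M$ be a family of nonempty subsets of $[K]$, each of size at most $d\le K$, such that every arm lies in some member. For a vector $w$, write $w(Z)=\sum_{i\in Z}w_i$. The player knows $K$, $d$ and the horizon $T\ge4$. It learns about $\mathcal M$ only through the oracle, and it must almost surely play members of $\mathcal M$. We write $\log$ for $\log_2$ and $x_+$ for $\max\{x,0\}$.

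**Adversarial Corruptions.** Round $t$ proceeds as follows.

- The environment draws $R_t\in[0,1]^K$, independently of the past, from a fixed distribution with mean $\mu$.
- The adversary sees $R_t$ and the past, but not the player's random choice in this round. It chooses $\tilde R_t=R_t+c_t$.
- The player plays $Z_t\in\mathcal M$ and observes $\tilde R_{t,i}$ for $i\in Z_t$.

By clipping observations we may assume $\tilde R_t\in[0,1]^K$. The total corruption is $C=\sum_t\|c_t\|_{[d]}$, where $\|c\|_{[d]}$ is the sum of the $d$ largest values $|c_i|$. If $C$ is random, it stands for $\mathbb E[C]$ in bounds on expectations.

Fix an optimal super-arm $Z^*$. Let $\Delta(Z)=\mu(Z^*)-\mu(Z)$ and $Reg=\sum_t\Delta(Z_t)$. Let $\Delta_{\min}$ be the smallest positive value of $\Delta(Z)$. (Xu and Li define $\Delta_{\min}$ through gaps of arms, but their proof uses it as a lower bound on positive gaps of super-arms. We compare with their bound in this sense.)

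**Oracles.** We use the two query types of Xu and Li. For $w\ge0$, the call $A(w)$ returns a super-arm of weight at least $\alpha\max_{Z\in\mathcal M}w(Z)$. The call $A_i(w)$ returns a super-arm containing $i$ of weight at least $\alpha\max_{Z\in\mathcal M,\,i\in Z}w(Z)$. The oracle is *exact* if $\alpha=1$, and our lower bounds allow exact queries with arbitrary real weights. Let $\Delta^\alpha(Z)=\alpha\mu(Z^*)-\mu(Z)$. The $\alpha$-regret is $Reg^\alpha=\sum_t\Delta^\alpha(Z_t)$.

## 3 Algorithms

Throughout, set
$$L=\ln(2K^2T^2),\qquad H=2\sqrt{dK\log(1+d)},\qquad\lambda=(192H)^2L.$$

### 3.1 Computing the Explorative Super-arms

Algorithm 1 turns a weight vector $w$ and a precision $\epsilon$ into a distribution over super-arms. A super-arm with estimated gap $g\ge\epsilon$ receives mass
$$\pi(g)=\frac{\epsilon^2}{4Kg^2}.$$
The first two lines choose one super-arm through each arm, as CBARBAR does. Line 3 then adds super-arms whose arms are, taken together, explored too little. This gives the better dependence on $d$.

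> **Algorithm 1: Design$(w,\epsilon)$**
>
> 1. Set $Z_i\gets A_i(w)$ for all $i\in[K]$. Let $Y$ be a $Z_i$ of largest weight.
> 2. For each $i$, set $g_i\gets\epsilon+w(Y)-w(Z_i)$, put mass $\pi(g_i)$ on $Z_i$, and set $y_i\gets\pi(g_i)$.
> 3. For $j=1,\dots,K$, let $U=\{i:g_i\le g_j\}$ and repeat:
>    - Set $b_i\gets\epsilon/(H\sqrt{y_i})$ for $i\in U$, and $b_i\gets0$ otherwise. Set $Z\gets A(w+b)$.
>    - If $w(Z)>w(Y)$, set $Y\gets Z$. Then set $g\gets g_j+w(Y)-w(Z)$.
>    - If $b(Z)\le g$, move to the next $j$. Otherwise add mass $\pi(g)$ to $Z$, and add $\pi(g)$ to $y_i$ for every $i\in Z\cap U$.
> 4. Put the remaining mass on $Y$. Return the resulting distribution $p$, and $Y$.

### 3.2 The TwoClock Algorithm

A *schedule* consists of an integer $\gamma\ge2$ and powers $\rho_0\ge\rho_1\ge\dots\ge\gamma$ of $\gamma$ satisfying $\rho_k\le\rho_{k+1}^2$. It defines two clocks.

- *Epoch* $m\ge0$ is $E_m=\{t:\gamma^m\le t<\gamma^{m+1}\}$. Its length is $N_m=(\gamma-1)\gamma^m$.
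- *Phase* $k\ge0$ is $\{t:a_k\le t<a_{k+1}\}$, where $a_0=1$ and $a_{k+1}=\rho_ka_k$.

Each phase is a union of epochs. Let $P$ be the number of phases that begin by round $T$, and set
$$\epsilon_k=\rho_k^{5/2}\sqrt{\lambda/a_k}.$$

> **Algorithm 2: TwoClock**
>
> Set $\hat\mu^{-1}_i=w^{-1}_i=0$ and $r^{-1}_i=1$ for all $i$. For epochs $m=0,1,\dots$, until round $T$, with $k$ the current phase:
>
> 1. If epoch $m$ begins phase $k$, set $(p_k,Y_k)\gets\mathrm{Design}(w^{m-1},\epsilon_k)$, $Z_*\gets Y_k$ and $\ell\gets m-1$.
> 2. Otherwise, if $|\hat\mu^{m-1}_i-\hat\mu^\ell_i|>2r^{m-1}_i+2r^\ell_i$ for some $i$, set $Z_*\gets A(w^{m-1})$ and $\ell\gets m-1$.
> 3. In each round of $E_m$, independently, draw $Z_t$ from $p_k$ with probability $1/\rho_k$, and otherwise play $Z_*$. Let $q^m_i$ be the resulting probability that $i\in Z_t$.
> 4. For each $i$, set
> $$\hat\mu^m_i=\min\Big\{1,\sum_{t\in E_m}\frac{\mathbb I[i\in Z_t]\tilde R_{t,i}}{N_mq^m_i}\Big\},\qquad r^m_i=3\sqrt{\frac{L}{N_mq^m_i}},\qquad w^m_i=(\hat\mu^m_i-2r^m_i)_+.$$

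Three features make old explorative super-arms safe.

First, the distribution computed at time $a_k$ is used only about $a_k$ times, however long the phase is. A bias of $C/a_k$ therefore costs $O(C)$.

Second, these plays are spread randomly over the whole phase. They keep supplying fresh observations, from which a bad $Z_*$ can be detected without the oracle and replaced with one call.

Third, corruption may cause $p_k$ to neglect the arms of $Z^*$. We choose $\epsilon_k$ coarse enough that this error is passed to later estimates only after shrinking by a factor $\rho_k^2$.

## 4 Analysis

Omitted proofs are in the Supplementary Materials.

### 4.1 Proof of Theorem 1.1

**Lemma 4.1 (the exploration distribution).** *Algorithm 1 makes at most $3K$ oracle calls. Let $w^*=\max_{Z\in\mathcal M}w(Z)$ and $x_i=\sum_{Z\ni i}p(Z)$. Then:*

1. *$w(Y)\ge\alpha w^*$ and $p(Y)\ge1/2$.*
2. *$\sum_Zp(Z)(\alpha w^*-w(Z))_+^2\le\epsilon^2$.*
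3. *Every $Z\in\mathcal M$ satisfies $\alpha\sum_{i\in Z}x_i^{-1/2}\le\frac H\epsilon\big(\epsilon+2(w(Y)-\alpha w(Z))\big)$.*

For a completed epoch $m$, define
$$C^m=\sum_{t\in E_m}\|c_t\|_{[d]},\qquad\bar c_m=\frac{C^m}{N_m},\qquad\bar c_{m,i}=\frac1{N_m}\sum_{t\in E_m}|c_{t,i}|.$$
All three are zero for $m=-1$. Note that $\sum_{i\in Z}\bar c_{m,i}\le\bar c_m$ for every super-arm $Z$.

**Lemma 4.2 (concentration).** *With probability at least $1-1/(KT)$, all arms $i$ and all completed epochs $m$ satisfy $|\hat\mu^m_i-\mu_i|\le r^m_i+\bar c_{m,i}$.*

Call this event $\mathcal E$. Its inequality also holds for $m=-1$. We assume $\mathcal E$ from here through Proposition 4.6.

Write $\phi_m=\alpha r^m(Z^*)$. Since $\mu_i-3r^m_i-\bar c_{m,i}\le w^m_i\le\mu_i+\bar c_{m,i}$, every super-arm satisfies
$$\Delta^\alpha(Z)\le\alpha w^m(Z^*)-w^m(Z)+3\phi_m+2\bar c_m.\tag{3}$$

An approximation oracle can also cause $Z^*$ to be neglected, but only if $Y_k$ beats the benchmark. This is a quantitative form of the observation behind the CMAB-APX analysis of Xu and Li. To track this effect together with corruption, define
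$$\sigma_k=(\mu(Y_k)-\alpha\mu(Z^*))_+,\qquad z_k=u_k+\sigma_k,$$
$$u_0=0,\qquad u_{k+1}=\frac{3z_k}{32\rho_k^2}+\frac{4C^{m(k)}}{a_{k+1}},$$
where $m(k)$ is the last epoch of phase $k$ and $m(-1)=-1$. Also let $\eta_k=\rho_k^2\sqrt{\lambda/a_k}$. The condition $\rho_k\le\rho_{k+1}^2$ gives
$$\epsilon_k/\rho_k^2=\rho_k\sqrt{\lambda/a_{k+1}}\le\eta_{k+1}\le\epsilon_{k+1}.\tag{4}$$

The next lemma is the central step. It shows that errors contract from one phase to the next.

**Lemma 4.3 (contraction).** *Let $e_k=3\phi_{m(k-1)}+2\bar c_{m(k-1)}$. Then $e_k\le\epsilon_k+u_k$, and every epoch $m$ of phase $k$ satisfies*
$$\phi_m\le\psi_k:=\frac{3\epsilon_k+2z_k}{64\rho_k^2}.$$

*Proof.* We use induction on $k$, starting from $e_0\le3d\le\epsilon_0$. Suppose $e_k\le\epsilon_k+u_k$, and let $w=w^{m(k-1)}$. Applying (3) to $Y_k$ gives
$$w(Y_k)-\alpha w(Z^*)\le\sigma_k+e_k\le\epsilon_k+z_k.$$
In phase $k$ we have $N_m\ge a_k$ and $q^m_i\ge x_i/\rho_k$, where $x_i$ are the marginals of $p_k$. By Lemma 4.1(3),
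$$\phi_m\le3\sqrt{\frac{L\rho_k}{a_k}}\cdot\frac H{\epsilon_k}(3\epsilon_k+2z_k)=\psi_k.$$
Finally, $N_{m(k)}\ge a_{k+1}/2$, so by (4),
$$e_{k+1}\le3\psi_k+\frac{4C^{m(k)}}{a_{k+1}}=\frac{9\epsilon_k}{64\rho_k^2}+u_{k+1}\le\epsilon_{k+1}+u_{k+1}.\qquad\square$$

**Lemma 4.4 (explorative super-arms).** *There is a function $S_k\ge0$ on $\mathcal M$ with $\Delta^\alpha(Z)\le S_k(Z)+u_k$ and $\sum_Zp_k(Z)S_k(Z)^2\le4\epsilon_k^2$. Moreover,*
$$\sum_Zp_k(Z)\Delta^\alpha(Z)\le2\epsilon_k+u_k-\sigma_k/2.$$

**Lemma 4.5 (exploitative super-arm).** *During epoch $m$ of phase $k$, we have $\Delta^\alpha(Z_*)\le\eta_k+v_m$, where*
$$v_m=\frac{14z_k}{64\rho_k^2}+\frac{8z_{k-1}}{64\rho_{k-1}^2}+2\bar c_{m-1}.$$
*The middle term is omitted when $k=0$.*

Let $T_k$ be the number of rounds played in phase $k$, and let $n_k=T_k/\rho_k\le a_k$. Put $\Sigma_u=\sum_kn_ku_k$ and $\Sigma_z=\sum_kn_kz_k$. Let $\Sigma_v=\sum_m|E_m\cap[T]|\,v_m$.

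**Proposition 4.6 (accumulated error).** *We have $\Sigma_u\le\frac6{64}\Sigma_z+4C$ and $\Sigma_v\le\frac{23}{64}\Sigma_z+2\gamma C$.*

The last two lemmas count oracle calls and supply the schedule.

**Lemma 4.7 (oracle calls).** *TwoClock makes at most $3KP+\log_\gamma T$ calls on every run, and at most $3KP+2+2\log_\gamma(1+C)$ calls in expectation.*

**Lemma 4.8 (a short schedule).** *For every $\gamma\ge2$ and every power $\rho\ge\gamma$ of $\gamma$, there is a schedule with*
$$P=O\Big(\log\Big(2+\frac{\log T}{\log\rho}\Big)\Big)\qquad\text{and}\qquad\sum_{k<P}\rho_k^3\sqrt{a_k}=O(\rho^3\sqrt T).$$

*Proof of Theorem 1.1.* Replace each term of $Reg^\alpha$ by its conditional expectation given the past. This preserves the expectation. The complement of $\mathcal E$ contributes at most $dT/(KT)\le1$. On $\mathcal E$ we split the sum into two parts.

**Exploitative regret.** By Lemma 4.5, this is at most $\sum_kT_k\eta_k+\Sigma_v$.

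**Explorative regret.** By Lemma 4.4, this is at most $2\sum_kn_k\epsilon_k+\Sigma_u-\frac12(\Sigma_z-\Sigma_u)$.

By Proposition 4.6,
$$\Sigma_v+\tfrac32\Sigma_u-\tfrac12\Sigma_z\le\Big(\frac{23+9}{64}-\frac12\Big)\Sigma_z+(2\gamma+6)C\le5\gamma C.$$
Since $T_k\le\rho_ka_k$ and $n_k\le a_k$, every schedule satisfies
$$\mathbb E[Reg^\alpha]\le5\gamma C+3\sum_{k<P}\rho_k^3\sqrt{\lambda a_k}+1.\tag{5}$$
Now apply Lemmas 4.7 and 4.8 with $\gamma=\rho=2$. $\square$

### 4.2 Proof of Theorem 1.2

Let $\alpha=1$. Then $\sigma_k=0$, so $\Sigma_z=\Sigma_u$. On $\mathcal E$, Proposition 4.6 gives $\Sigma_u\le\frac{128}{29}C$, and therefore $\Sigma_u+\Sigma_v\le(2\gamma+6)C\le5\gamma C$.

If $\Delta(Z)\le S+u$ with $S,u\ge0$, then
$$\Delta(Z)\le2u+S^2/\Delta_{\min}.$$
This is trivial when $\Delta(Z)=0$. Otherwise it follows from $S\le\Delta(Z)/2+S^2/(2\Delta(Z))$.

Apply this inequality to Lemmas 4.4 and 4.5, and sum as before. Both $T_k\eta_k^2$ and $n_k\epsilon_k^2$ are at most $\lambda\rho_k^5$, so every schedule satisfies
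$$\mathbb E[Reg]\le10\gamma C+\frac{5\lambda}{\Delta_{\min}}\sum_{k<P}\rho_k^5+1.\tag{6}$$
Take $\gamma=2$ and $\rho_k=\rho$ for all $k$. Then $P\le1+\log_\rho T$, and Lemma 4.7 completes the proof. $\square$

### 4.3 Proof of Theorem 1.3

We take $c_0$ sufficiently large. The lower bounds count the distinct super-arms that the player must use.

**Lemma 4.9.** *Suppose every arm lies in at least two super-arms, the corruptions form a fixed sequence, and the exact oracle breaks ties by a fixed order on subsets of $[K]$. Then, almost surely, the number of oracle calls is at least the number of distinct super-arms played.*

Our families have $h$ groups of $G\ge2$ *base arms* $(s,b)$, for $s\in[h]$ and $b\in[G]$, where $hG\le K/2$. The remaining $K'\ge K/2$ arms are *probes*. Let $\mathcal W\subseteq[G]^h$ be a set of words in which every letter occurs in every position. The super-arms are
$$Z(\omega,j)=\{(1,\omega_1),\dots,(h,\omega_h),j\},\qquad\omega\in\mathcal W,\ j\text{ a probe}.$$
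Thus $d=h+1$, and Lemma 4.9 applies.

Call an instance $\mathcal I$ *neutral* if its arms are independent, its corruptions form a fixed sequence, and its probes are uncorrupted Bernoulli$(1/2)$ arms. Let $\mathcal I[j,n]$ be the same instance with the mean of probe $j$ raised by $1/(8\sqrt n)$.

The next lemma says that the player must test the probes, and cannot afford to do so alongside poor words.

**Lemma 4.10.** *Let $\mathcal I$ be neutral. Suppose that in $\mathcal I$, every super-arm whose word lies outside $\mathcal W_0\subseteq\mathcal W$ has gap at least $D$. Let $n,t$ be positive integers, and suppose the expected regret is at most $\Gamma$ on $\mathcal I$ and on every $\mathcal I[j,n]$. Assume*
$$2n\le t\le T,\qquad t\ge64\Gamma\sqrt n,\qquad DnK\ge16\Gamma.\tag{7}$$
*Then in $\mathcal I$, the expected number of probes played with a word of $\mathcal W_0$ during the first $t$ rounds is at least $3K'/8$.*

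**Lemma 4.11 (gap-free regret).** *An algorithm satisfying (1) on all uncorrupted instances makes $\Omega(K\log(\log T/\log B))$ expected calls on one of them.*

*Proof.* We hide a word whose letters become relevant one at a time. Set
$$h=\lfloor\log_8(\log T/\log B)\rfloor-1\ge2,\qquad G=\lfloor K/(2h)\rfloor,\qquad\mathcal W=[G]^h.$$
Then $G\ge\max\{2,K/(4d)\}$ and $d\le B$.

For $0\le s\le h$, let $\tau_s=(T/K)^{8^{-s}}$ and $t_s=\lceil T/\tau_s\rceil$. Since $T/K\ge\sqrt T$, we have $\tau_s\ge B^4$. For $1\le s\le h$, let
$$D_s=\frac1{16}\sqrt{\frac G{t_{s-1}}},\qquad n_s=\Big\lceil\frac{725BdT}{K\tau_s^4}\Big\rceil\le\frac{729BdT}{K\tau_s^4}.$$
The $D_s$ are nonincreasing and at most $1/16$.

We check (7) with $\Gamma=B\sqrt{dKT}$. From $t_{s-1}\le2T/\tau_s^8$ we get
$$D_sn_sK\ge\frac{725}{16\sqrt8}\Gamma\ge16\Gamma.$$
From $\tau_s\ge B^4$ we get $2n_s\le t_s$ and
$$64\Gamma\sqrt{n_s}\le1728B^{3/2}dT/\tau_s^2\le t_s.$$

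Draw $\omega\in\mathcal W$ uniformly. Let all arms be independent Bernoulli arms, with mean $1/2+D_s$ on $(s,\omega_s)$ for each $s$, and mean $1/2$ elsewhere.

Fix $1\le s<h$ and all letters of $\omega$ except $\omega_{s+1}$. Let $\mathbb P_b$ be the law of the first $t_s$ rounds when $\omega_{s+1}=b$. Let $\mathbb P_0$ be the law when all arms of group $s+1$ instead have mean $1/2$.

Let $\mathcal W_0$ consist of the words that agree with $\omega$ in the first $s$ positions. For a probe $j$, consider the first word of $\mathcal W_0$ played with $j$ within $t_s$ rounds. Let $\xi_j$ be its letter in position $s+1$, or $\bot$ if there is no such word. Words outside $\mathcal W_0$ have gap at least $D_s$, so Lemma 4.10 gives
$$\sum_j\mathbb P_0(\xi_j\ne\bot)\ge3K'/8.$$

Let $X_b$ count the plays of $(s+1,b)$ in these rounds, so that $\sum_bX_b=t_s$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le4D_{s+1}^2\mathbb E_0[X_b]$. By the inequalities of Pinsker and Jensen,
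$$\frac1G\sum_b\mathrm{TV}(\mathbb P_0,\mathbb P_b)\le D_{s+1}\sqrt{2t_s/G}<\frac18.$$
Consequently,
$$\frac1G\sum_b\sum_j\mathbb P_b(\xi_j\notin\{\bot,b\})\ge\Big(1-\frac1G\Big)\frac{3K'}8-\frac{K'}8\ge\frac{K'}{16}.$$

In expectation, the player therefore uses at least $K'/16$ distinct super-arms whose word first differs from $\omega$ in position $s+1$. These collections are disjoint for different $s$. By Lemma 4.9, some $\omega$ forces at least $(h-1)K/32$ expected calls. $\square$

**Switching instances.** The other two lower bounds use corruption. Take $G=2$ and $h=\lceil8\ln\log T\rceil$, so that $hG\le K/2$ and $d\le B$.

By Hoeffding's inequality, a Hamming ball of radius $h/4$ contains at most a fraction $e^{-h/8}$ of all words. Greedy selection, starting from the two constant words, therefore gives a set $\mathcal W$ of at least $\log T$ words at pairwise distance at least $h/4$.

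Take distinct words $\omega^1,\dots,\omega^J\in\mathcal W$, times $0=t_0<t_1<\dots<t_J\le T$, and levels $1\ge D_1\ge\dots\ge D_J>0$. Let $\nu_s$ assign reward $D_s$ to the base arms of $\omega^s$ and $0$ to the other base arms.

In the neutral instance $\mathcal I^s$, the true base rewards always equal $\nu_s$. For each $r<s$, the adversary displays $\nu_r$ instead during rounds $t_{r-1}+1,\dots,t_r$. These instances have three properties.

- **(S1)** The corruption in $\mathcal I^s$ is $C_s\le d\sum_{r<s}D_r(t_r-t_{r-1})$.
- **(S2)** In $\mathcal I^s$, every super-arm with a word other than $\omega^s$ has gap at least $D_s\max\{1,d/8\}$.
- **(S3)** The player's observations in the first $t_s$ rounds have the same law in $\mathcal I^s$ and $\mathcal I^J$.

**Lemma 4.12 (gap-dependent regret).** *An algorithm satisfying (2) makes $\Omega(K\log T/\log B)$ expected calls on some instance.*

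*Proof.* Set
$$\beta=\lceil B^3\rceil,\quad\tau_s=\beta^{3s},\quad n_s=\tau_s^2,\quad t_s=\beta K\tau_s^2,\quad D_s=\beta/\tau_s\qquad(s\ge1).$$
Let $J$ be the largest integer with $\beta^{6J+1}\le\sqrt T$. Then $t_J\le T$, $J\le\log T$ and $J=\Omega(\log T/\log B)$.

By (S1), $C_s\le2dK\tau_s/\beta$, so $\kappa C_s\le dK\tau_s$. In $\mathcal I^s$ and in every $\mathcal I^s[j,n_s]$, we have $\Delta_{\min}\ge1/(8\tau_s)$. Hence (2) bounds the regret on these instances by $\Gamma=9BdK\tau_s$. Conditions (7) hold because $\beta\ge576Bd$.

Apply Lemma 4.10 with $\mathcal W_0=\{\omega^s\}$. In $\mathcal I^s$, the player uses at least $3K'/8$ distinct super-arms with word $\omega^s$ by time $t_s$, in expectation. By (S3), this also holds in $\mathcal I^J$, for every $s$. Summing over $s$ and applying Lemma 4.9 gives at least $3KJ/16$ expected calls. $\square$

**Lemma 4.13 (the price of corruption).** *An algorithm satisfying (1) or (2) makes $\Omega(\log T/\log\kappa)$ expected calls on some instance.*

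*Proof.* Set $\beta=\lceil32\kappa\rceil$, and for $s\ge1$ set $D_s=1$ and $t_s=\beta^s\lceil T^{4/5}\rceil$. Let $J$ be the largest integer with $t_J\le T$. Then $J\le\log T$ and $J=\Omega(\log T/\log\kappa)$.

In $\mathcal I^s$ we have $C_s\le dt_s/\beta$ and $\Delta_{\min}\ge1$. Both $B\sqrt{dKT}$ and $BdK$ are at most $dT^{4/5}\le dt_s/\beta$. Either guarantee therefore bounds the expected regret by
$$(\kappa+1)dt_s/\beta\le dt_s/16.$$
By (S2), avoiding $\omega^s$ during the first $t_s$ rounds costs at least $dt_s/8$. So $\omega^s$ is played by time $t_s$ with probability at least $1/2$. By (S3) and Lemma 4.9, the player makes at least $J/2$ expected calls in $\mathcal I^J$. $\square$

*Proof of Theorem 1.3.* The lower bounds follow from Lemmas 4.11–4.13, since the larger of two numbers is at least half their sum.

For the upper bounds, let $\gamma=\lfloor\min\{\kappa/10,B^{1/10}\}\rfloor$, and let $\rho$ be the largest power of $\gamma$ not exceeding $B^{1/10}$. Then
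$$10\gamma\le\kappa,\qquad\log\gamma=\Theta(\log\kappa),\qquad B^{1/20}\le\rho\le B^{1/10},\qquad\lambda=O(dK\log^2T).$$

**Gap-free regret.** Use the schedule of Lemma 4.8. The terms of (5) not involving $C$ are $O(B^{3/10}\log T)\sqrt{dKT}$, so (1) holds. Here $P=O(\log(\log T/\log B))$.

**Gap-dependent regret.** Use $\rho_k=\rho$ for all $k$. Since $\Delta_{\min}\le d$, the terms of (6) not involving $C$ are $O(\sqrt B\log^3T)\,dK/\Delta_{\min}$, so (2) holds. Here $P=O(\log T/\log B)$.

In both cases, Lemma 4.7 gives the stated number of calls. $\square$

## 5 Conclusion

We determined the worst-case oracle complexity of combinatorial semi-bandits with corruptions up to constant factors, for both gap-free and gap-dependent regret. The price of corruption dictates how often the exploitative super-arm must be recomputed. The target stochastic regret dictates how often the $K$ explorative super-arms must be recomputed.

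Our lower bounds concern exact oracles, and we do not claim optimality for a fixed $\alpha<1$. We have not optimized constants or tested the algorithm empirically. The calls in Line 3 of Algorithm 1 are sequential, and we have not addressed parallel oracle access.

# Supplementary Materials

## A Missing Proofs for Subsection 4.1

### A.1 Proof of Lemma 4.1

**Number of calls.** Call an iteration of Line 3 with $b(Z)>g$ an *addition*. Consider the potential
$$\Phi=\sum_i\log\big(y_i/\pi(g_i)\big),$$
which starts at zero.

In an addition, each $i\in Z\cap U$ has $g\ge g_j\ge g_i$, so $\pi(g)\le\pi(g_i)\le y_i$. Since $\log(1+u)\ge u$ on $[0,1]$, Cauchy–Schwarz shows that $\Phi$ increases by at least
$$\sum_{i\in Z\cap U}\frac{\pi(g)}{y_i}\ge\frac1d\Big(\sum_{i\in Z\cap U}\sqrt{\frac{\pi(g)}{y_i}}\Big)^2=\frac1d\Big(\frac{H\,b(Z)}{2\sqrt K\,g}\Big)^2>\log(1+d).$$

Suppose $K$ additions have occurred, of which $J_i$ increased $y_i$. Then $y_i\le(1+J_i)\pi(g_i)$ and $\sum_iJ_i\le Kd$. Concavity gives $\Phi\le K\log(1+d)$, a contradiction. So there are fewer than $K$ additions. Line 1 makes $K$ calls, and exactly $K$ calls in Line 3 are not additions. The total is at most $3K$.

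**Parts 1 and 2.** After Line 1 we have $w(Y)\ge\alpha w^*$, and $w(Y)$ never decreases. Lines 2 and 3 assign at most $2K$ masses, each at most $1/(4K)$. Hence $p(Y)\ge1/2$.

Whenever mass $\pi(g)$ is assigned to $Z$, we have $g\ge(\alpha w^*-w(Z))_+$. That assignment contributes at most $\epsilon^2/(4K)$ to the sum in Part 2. The mass assigned in Line 4 contributes zero.

**Part 3.** Fix $Z'\in\mathcal M$, and choose $j\in Z'$ with the largest $g_j$. In the loop for $j$ we have $Z'\subseteq U$. Its last iteration has $b(Z)\le g$, so
$$\alpha\big(w(Z')+b(Z')\big)\le w(Z)+b(Z)\le g_j+w(Y).$$
The guarantee of $A_j$ gives $g_j\le\epsilon+w(Y)-\alpha w(Z')$. Both inequalities remain true for the final $Y$. Therefore
$$\alpha b(Z')\le\epsilon+2\big(w(Y)-\alpha w(Z')\big).$$
Since $y_i\le x_i$ throughout, $b(Z')\ge\frac\epsilon H\sum_{i\in Z'}x_i^{-1/2}$, and the claim follows. $\square$

### A.2 Proof of Lemma 4.2

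We use the inequality of Freedman (1975). If martingale differences satisfy $|X_t|\le b$ and their conditional variances sum to at most $V$, then
$$\Pr\Big[\Big|\sum_tX_t\Big|\ge u\Big]\le2\exp\Big(-\frac{u^2}{2V+2bu/3}\Big).$$

Fix $i$ and $m$, and condition on the history up to the choice of the sampling distribution of epoch $m$. Write $q=q^m_i$ and $n=N_mq$. If $r^m_i\ge1$, the claim is trivial. Otherwise, for $t\in E_m$, let
$$X_t=\mathbb I[i\in Z_t]\tilde R_{t,i}-q(\mu_i+c_{t,i})=(\mathbb I[i\in Z_t]-q)\tilde R_{t,i}+q(R_{t,i}-\mu_i).$$
Given the past, $Z_t$ is independent of $(R_t,\tilde R_t)$. So the $X_t$ are martingale differences with $|X_t|\le2$ and conditional variance at most $2q$.

Take $u=nr^m_i=3\sqrt{nL}\le n$. Freedman's inequality gives $|\sum_tX_t|\le nr^m_i$, except with probability $2e^{-27L/16}\le2e^{-L}$. Dividing by $n$ proves the claim for the untruncated estimator, and truncation at $1$ cannot increase the error. A union bound over at most $KT$ pairs $(i,m)$ finishes the proof. $\square$

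### A.3 Proof of Lemma 4.4

Let $w=w^{m(k-1)}$ and $S_k(Z)=\epsilon_k+(\alpha w^*-w(Z))_+$. Inequality (3) and Lemma 4.3 give $\Delta^\alpha(Z)\le S_k(Z)+u_k$. Lemma 4.1(2) gives $\sum_Zp_k(Z)S_k(Z)^2\le4\epsilon_k^2$.

Hence the positive part of $\Delta^\alpha$ has mean at most $2\epsilon_k+u_k$ under $p_k$. Its negative part has mean at least $p_k(Y_k)\sigma_k\ge\sigma_k/2$. $\square$

### A.4 Proof of Lemma 4.5

For $k=0$, we have $\Delta^\alpha(Z_*)\le d\le\eta_0$. Let $k\ge1$. During epoch $m$, the algorithm maintains $w^\ell(Z_*)\ge\alpha w^\ell(Z^*)$, and epoch $\ell$ lies in phase $k-1$ or phase $k$.

**Case 1: $\ell=m-1$.** By (3), $\Delta^\alpha(Z_*)\le3\phi_{m-1}+2\bar c_{m-1}$.

**Case 2: $\ell<m-1$.** Epoch $m-1$ then lies in phase $k$ and used the same $Z_*$. So $q^{m-1}_i\ge1/2$ for $i\in Z_*$, and
$$r^{m-1}(Z_*)\le3d\sqrt{2L/a_k}.$$
The condition in Line 2 was false. Together with $\mathcal E$, this gives
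$$|\hat\mu^\ell_i-\mu_i|\le2r^\ell_i+3r^{m-1}_i+\bar c_{m-1,i}.$$
Therefore
$$\mu_i-4r^\ell_i-3r^{m-1}_i-\bar c_{m-1,i}\le w^\ell_i\le\mu_i+3r^{m-1}_i+\bar c_{m-1,i}.$$
Summing the lower bound over $Z^*$ and the upper bound over $Z_*$ yields
$$\Delta^\alpha(Z_*)\le3r^{m-1}(Z_*)+3\phi_{m-1}+4\phi_\ell+2\bar c_{m-1}.$$

In both cases, Lemma 4.3 gives
$$\begin{aligned}\Delta^\alpha(Z_*)&\le9d\sqrt{2L/a_k}+7\psi_k+4\psi_{k-1}+2\bar c_{m-1}\\&=9d\sqrt{2L/a_k}+\frac{21\epsilon_k}{64\rho_k^2}+\frac{12\epsilon_{k-1}}{64\rho_{k-1}^2}+v_m.\end{aligned}$$
By $H\ge2d$ and (4), the first three terms are at most $\frac{13}{384}\eta_k$, $\frac{21}{64}\eta_k$ and $\frac{12}{64}\eta_k$. Their sum is less than $\eta_k$. $\square$

### A.5 Proof of Proposition 4.6

If phase $k+1$ begins, then $T_k=a_{k+1}-a_k\ge a_{k+1}/2$. Hence
$$n_{k+1}\le a_{k+1}\le2\rho_kn_k,\qquad T_{k+1}=\rho_{k+1}n_{k+1}\le2\rho_k^2n_k.$$
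Since $\rho_k\ge2$, the recursion for $u_k$ gives
$$n_{k+1}u_{k+1}\le\tfrac3{32}n_kz_k+4C^{m(k)}.$$
Summing over $k$ proves the first claim.

For the second claim, sum the three terms of $v_m$ separately. The first contributes at most $\frac7{64}\Sigma_z$, since $T_k=\rho_kn_k$. The second contributes at most $\frac{16}{64}\Sigma_z$, by the bound on $T_{k+1}$. The third contributes at most $2\gamma C$, since $N_m\bar c_{m-1}=\gamma C^{m-1}$. $\square$

### A.6 Proof of Lemma 4.7

Line 1 of Algorithm 2 makes at most $3KP$ calls in total. Line 2 makes at most one call in each epoch $m\ge1$. This proves the first bound.

Suppose $\mathcal E$ holds and Line 2 makes a call in epoch $m$, with $\ell$ denoting its value before the call. Then $\ell\ne-1$, because $r^{-1}_i=1$. For some arm $i$,
$$\bar c_\ell+\bar c_{m-1}>r^\ell_i+r^{m-1}_i.$$
So some $j\in\{\ell,m-1\}$ has $C/N_j\ge\bar c_j>r^j_i\ge N_j^{-1/2}$. This implies $\gamma^\ell\le N_j<C^2$.

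Each such call strictly increases $\ell$, so there are at most $1+2\log_\gamma(1+C)$ of them on $\mathcal E$. The complement of $\mathcal E$ adds at most $1$ to the expectation. If $C$ is random, apply Jensen's inequality. $\square$

### A.7 Proof of Lemma 4.8

Write $\rho=\gamma^j$. Define
$$M_k=\lfloor\log_\gamma T\rfloor-\log_\gamma a_k,\qquad j_k=\max\{j,\lfloor M_k/10\rfloor\},\qquad\rho_k=\gamma^{j_k}.$$
Then $M_{k+1}=M_k-j_k$, and the $j_k$ are nonincreasing.

If $j_k=j$, then $j_{k+1}=j$. Otherwise $j_k\ge2$ and $M_{k+1}\ge9j_k$, so $j_{k+1}\ge\lfloor0.9j_k\rfloor\ge j_k/2$. In both cases $\rho_k\le\rho_{k+1}^2$, so this is a schedule.

While $M_k\ge10j$, we have $M_{k+1}\le0.95M_k$. Afterwards at most ten phases remain. This proves the bound on $P$.

Finally, $\rho_k^3\le\rho^3+(T/a_k)^{3/10}$. Since $a_{k+1}\ge2a_k$ and $a_{P-1}\le T$,
$$\sum_{k<P}\rho_k^3\sqrt{a_k}\le\rho^3\sum_{k<P}a_k^{1/2}+T^{3/10}\sum_{k<P}a_k^{1/5}=O(\rho^3\sqrt T).\qquad\square$$

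## B Missing Proofs for Subsection 4.3

### B.1 Proof of Lemma 4.9

This is the usual indistinguishability argument for oracles; compare Nguyen and Dam (2026, Proposition 4.4).

Fix $Z\in\mathcal M$. The family $\mathcal M\setminus\{Z\}$ still covers every arm, so it is a legal input with the same $K$ and $d$. Run the algorithm on both families with the same rewards and internal randomness. The two runs coincide until the oracle for $\mathcal M$ first returns $Z$.

If the algorithm played $Z$ before that time, it would play an infeasible set on the second family. This has probability zero. Thus, almost surely, every super-arm played has been returned by the oracle, and each call returns only one. $\square$

### B.2 Proof of Lemma 4.10

Fix a probe $j$ and let $\delta=1/(8\sqrt n)$. Let $F_j$ be the event that $j$ is played at least $n$ times in the first $t$ rounds.

In $\mathcal I[j,n]$, every round without $j$ costs at least $\delta$. Outside $F_j$, the regret is therefore at least $\delta t/2\ge4\Gamma$. By Markov's inequality, $F_j$ has probability at least $3/4$ in $\mathcal I[j,n]$.

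Generate the rewards of $j$ in advance, in the order in which they will be observed. The event $F_j$ depends on this sequence only through its first $n$ entries. The laws of those entries in the two instances have divergence at most $4n\delta^2=1/16$. By Pinsker's inequality, their total variation distance is less than $1/4$. So $F_j$ has probability at least $1/2$ in $\mathcal I$.

In $\mathcal I$, the expected number of rounds with a word outside $\mathcal W_0$ is at most $\Gamma/D\le nK'/8$. Each round uses one probe, so in expectation at most $K'/8$ probes appear in $n$ or more such rounds. Every other probe for which $F_j$ holds has been played with a word of $\mathcal W_0$ by time $t$. The expected number of these probes is at least $K'/2-K'/8=3K'/8$. $\square$
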